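# ON THE BEST DATA-INDEPENDENT BINS FOR HISTOGRAM-BASED ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The entropy of a histogram with $D$ bins, built from $n$ observations, is commonly adjusted by Miller's correction $(D-1)/(2n)$. Earlier work has bounded the error for a given regular or irregular partition. We determine how small the worst-case error can be made by choosing the partition independently of the data, for densities on $[0,1]$ that are bounded away from zero and Hölder continuous of order $\alpha\le1$. Without the correction, irregular bins do not improve the rate. With it, they gain a power of $n$ for every $\alpha<1/3$, because very narrow bins can cancel the residual bias of wide ones. The smoothness threshold for root-$n$ estimation is $1/3$ for regular partitions. For deterministic irregular partitions it is the real root $\alpha_*\approx0.2893$ of $2\alpha^3+\alpha^2+3\alpha=1$. For random partitions it is $1/4$, which no estimator can improve. Our upper and lower bounds match up to constants, except for a logarithmic factor in the deterministic case.

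***Index Terms***— Irregular histogram, entropy estimation, Miller's correction, bias, lower bounds

## 1. INTRODUCTION

A simple way to estimate the entropy of a continuous signal is to compute the entropy of a histogram. Moddemeijer [2] and Hall and Morton [3] studied this method for bins of equal width. Giurcăneanu, Luosto and Kontkanen [1] obtained bias and variance bounds that also cover irregular histograms, and left their improvement as an open problem. In their analysis, the bias consists of a discretization term and a sampling term whose leading part is Miller's $-(D-1)/(2n)$ [4].

When this leading part is removed and all bins are well populated, a residual of order at least $D^2/n^2$ remains [5, 6]. The known remedies change the estimator. Grassberger [7] replaces the logarithm by the digamma function and obtains an exponentially small residual. Others combine several kernel or nearest-neighbour estimates with signed weights [8, 9]. For densities of smoothness $\alpha$ that are bounded away from zero, specially constructed estimators attain the rate $n^{-1/2}$ when $\alpha>1/4$, and no estimator does when $\alpha<1/4$ [10, 11]. Densities that may vanish are treated in [12].

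We keep the estimator of [1], with or without Miller's correction, and optimize over the partition. The table gives the best worst-case root mean squared error for $\alpha$-Hölder densities on $[0,1]$ that are bounded away from zero, where $0<\alpha\le1$. All partitions are independent of the data, and $n^{-1/2}$ is to be added to each rate.

| Estimator | Partitions allowed | Best rate | Root-$n$ threshold |
|---|---|---|---|
| uncorrected | all, including random | $n^{-2\alpha/(1+2\alpha)}$ | $1/2$ |
| corrected | regular, or all widths $\ge1/n$ | $n^{-2\alpha/(1+\alpha)}$ | $1/3$ |
| corrected | all deterministic | $n^{-\alpha-\alpha/(1+\alpha+\alpha^2)}$, up to logarithms | $\alpha_*\approx0.2893$ |
| corrected | all, including random | $(\log n/n)^{2\alpha}$ | $1/4$ |

The upper bounds in the first two rows are routine. To our knowledge, the lower bounds for irregular partitions and the constructions for the last two rows are new. The grid assumption of [1] forces all widths to be at least $(\log n)^2/n$, so the first two rows limit what any sharpening of that analysis can give. The last two rows show what is gained by dropping the assumption. They require no signed weights and no change to the formula.

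Section 2 fixes the notation. Section 3 constructs a law for the bin widths that makes Miller's correction almost exact. Upper and lower bounds are proved in Sections 4 and 5, respectively. Section 6 gives numerical values, and Section 7 concludes.

## 2. NOTATION AND DEFINITIONS

**Densities:** Fix $0<\alpha\le1$, $L>0$ and $0<\rho<1$. The class $\mathcal S$ consists of the densities $s$ on $[0,1]$ with $s\ge\rho$ and $|s(x)-s(y)|\le L|x-y|^\alpha$. They satisfy $s\le R:=1+L$. We observe $n$ independent samples from the law $P$ with density $s$, and estimate $H(s)=-\int s\log s$. The empirical measure is $P_n$, and $\nu_n=P_n-P$.

**Partitions:** A partition $M$ divides $[0,1]$ into a finite number $D$ of intervals $I$ of length $|I|>0$. It may depend on $n,\alpha,L,\rho$ and it may be random, but it is always independent of the sample. A regular partition is a deterministic one with equal widths. We put $\lambda_I=n|I|$. For a function $f$, we write $\bar f_I$ for its mean on $I$, and $f_M=\sum_I\bar f_I\mathbf 1_I$.

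**Estimators:** The uncorrected and corrected estimators are
$$\hat H_n(M)=-\sum_{I\in M}P_n(I)\log\frac{P_n(I)}{|I|},\qquad \tilde H_n(M)=\hat H_n(M)+\frac{D-1}{2n}.$$
As in [1], $D$ counts all bins, whether or not they are occupied.

**Risk:** Let $\tilde{\mathcal R}_n(M)=\sup_{s\in\mathcal S}\big(\mathbb E[\tilde H_n(M)-H(s)]^2\big)^{1/2}$, where the expectation is also over $M$. Define $\hat{\mathcal R}_n(M)$ likewise. We call an estimator $H_n$ *efficient* if
$$\sup_{s\in\mathcal S}\mathbb E[H_n-H(s)+\nu_n(\log s)]^2=o(1/n).$$
It is then asymptotically normal, with asymptotic variance $\operatorname{Var}_P(\log s)/n$.

**Constants:** The letters $c,C$ denote positive constants that depend only on $\alpha,L,\rho$, and $n$ is always larger than such a constant. We set
$$\theta=\frac{\alpha}{1+\alpha+\alpha^2},\qquad\beta=\alpha+\theta,\qquad T=\frac2\rho\log n.$$
Note that $\beta>1/2$ exactly when $\alpha>\alpha_*$. Finally, $E_2(\lambda)=\int_1^\infty e^{-\lambda u}u^{-2}du\le e^{-\lambda}$.

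## 3. BIAS OF THE CORRECTED ENTROPY ESTIMATE

For a Poisson variable $N$ with mean $\lambda$, let
$$b(\lambda)=\mathbb E[N\log(N/\lambda)],\qquad g(\lambda)=b(\lambda)-\tfrac12 .$$
Thus $g$ measures the error of Miller's correction in one bin. Define
$$k(u)=\frac1u+\frac1{\log(1-u)}\quad(0<u<1),\qquad k(u)=\frac1u\quad(u\ge1).$$
On $(0,1)$ we have $k(u)=\sum_{j\ge0}\gamma_ju^j$, where $\gamma_0=1/2$, $\gamma_1=1/12,\dots$ are the absolute values of the Gregory coefficients. They are positive because $-u/\log(1-u)=\int_0^1(1-u)^tdt$, and they sum to $k(1-)=1$.

**Lemma 3.1.** *For $\lambda>0$,*
$$b(\lambda)=\lambda\int_0^\infty e^{-\lambda u}k(u)\,du,\qquad g(\lambda)=\int_0^\infty e^{-\lambda u}k'(u)\,du.\tag1$$
*If $N'$ is binomial with parameters $n$ and $p>0$, then $|\mathbb E[N'\log(N'/np)]-b(np)|\le2p$.*

*Proof.* Put $\ell(u)=-1/\log(1-u)\le1/u$. The classical identity $\log(1+m)=\int_0^1[1-(1-u)^m]\ell(u)\,du$ gives
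$$b(\lambda)/\lambda=\mathbb E\log(1+N)-\log\lambda=\int_0^1(1-e^{-\lambda u})\ell(u)\,du-\log\lambda .$$
The derivative of this expression is $-\int_0^\infty ue^{-\lambda u}k(u)\,du$. The expression vanishes at infinity, since $0\le b\le1$ by Jensen's inequality. This proves the first formula. Integration by parts gives the second.

In the binomial case, $e^{-npu}$ is replaced by $(1-pu)^{n-1}$. For $0\le v\le1$,
$$|e^{-nv}-(1-v)^{n-1}|\le nv^2e^{-nv}+v(1-v)^{n-1}.$$
The integral of the right side against $dv/v$ is at most $2/n$. Multiplying by $np$ finishes the proof. □

We will use three consequences of (1).

- **(G1)** The function $g$ is analytic on $\operatorname{Re}\lambda>0$, where $|g|\le3/2$. On the positive axis, $g\le1/2$. Since $g(0+)=-1/2$, there is $c_0>0$ with $g\le-1/4$ on $(0,c_0]$.
- **(G2)** For $j=0,1,2$, we have $|\lambda^jg^{(j)}(\lambda)|\le C\min(1,1/\lambda)$, and $\lambda^{j+1}g^{(j)}(\lambda)\to(-1)^jj!/12$ as $\lambda\to\infty$. Also $\lambda^2|g''(\lambda)|\le C\lambda$.
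- **(G3)** We have $b(\lambda)\ge c\min(1,\lambda)$ for $\lambda>0$, and $g(\lambda)\ge c/\lambda$ for $\lambda\ge1$.

Indeed, $k'$ is positive on $(0,1)$ with integral $1/2$, it is smooth near zero with $k'(0)=1/12$, and it equals $-u^{-2}$ on $(1,\infty)$. This gives (G1) and (G2). For (G3), use $k\ge1/2$ on $(0,1)$, and note that $e^\lambda g(\lambda)$ is increasing and $b(1)>e^{-1}(\log2+\frac12\log3+\frac16\log4)>1/2$.

Let $\hat s_n$ be the histogram density. The decomposition [1, Eq. (8)] reads
$$\hat H_n(M)-H(s)=D_{KL}(s,s_M)-D_{KL}(\hat s_n,s_M)-\nu_n(\log s_M).\tag2$$
On $\mathcal S$ we have $D_{KL}(s,s_M)\asymp\|s-s_M\|_2^2$. Put
$$G(s)=\sum_{I\in M}g(\lambda_I\bar s_I),\qquad F(s)=D_{KL}(s,s_M)-G(s)/n .$$
By (2) and Lemma 3.1,
$$\big|\mathbb E[\tilde H_n(M)\mid M]-H(s)-F(s)\big|\le\frac5{2n}.\tag3$$

Narrow and wide bins contribute to $G$ with opposite signs. The next result shows that one mixture of widths cancels every term of the expansion of $g$ in powers of $1/\lambda$.

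**Proposition 3.1.** *There is a random variable $W\in(0,1]$ with $\mathbb EW=1/2$, whose law dominates $dw/32$ on $(0,1)$, such that*
$$\mathbb E\,g(\lambda W)=-\tfrac12E_2(\lambda)\qquad\text{for all }\lambda>0.\tag4$$

*Proof.* The construction is an instance of Wiener–Hopf factorization. Let
$$\Psi(z)=2\sum_{j\ge1}(j+1)\gamma_j\frac z{j+z},$$
and let $\Psi_J$ be the sum of the first $J$ terms. The rational function $1+\Psi_J$ has positive derivative away from its poles $-1,\dots,-J$, and equals $1$ at zero. Its zeros are therefore $-z_1,\dots,-z_J$ with $z_j\in(j-1,j)$, and
$$\frac1{1+\Psi_J(z)}=a_0+\sum_{j=1}^J\frac{a_j}{z+z_j},\qquad a_0>0,\quad a_j=\frac1{\Psi_J'(-z_j)}>0 .$$
This is the moment of order $z$ of the measure $a_0\delta_1+\sum_ja_jw^{z_j-1}dw$ on $(0,1]$. Taking $z=0$ shows that the measure has mass one.

Since $\gamma_1=1/12$, we have $1+\Psi_J(-3/4)\le0$, so $z_1\le3/4$. It follows that
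$$\Psi_J'(-z_1)\le2\sum_{j\ge1}\gamma_j\frac{j(j+1)}{(j-3/4)^2}\le32,$$
and the measure dominates $dw/32$. As $J\to\infty$ the moments converge. Hence the measures converge weakly to a law that dominates $dw/32$ and satisfies
$$\mathbb EW^z=\frac1{1+\Psi(z)},\qquad z>0 .$$
Letting $z\downarrow0$ excludes an atom at zero, and $\Psi(1)=1$ gives $\mathbb EW=1/2$.

For $0<z<1$, the identity $\sum_j\gamma_j=1$ yields
$$\int_0^\infty x^{z-1}k(x)\,dx=\sum_{j\ge0}\gamma_j\Big(\frac1{j+z}+\frac1{1-z}\Big)=\frac{1+\Psi(z)}{2z(1-z)}.$$
So $x\mapsto\mathbb Ek(x/W)$ has Mellin transform $1/[2z(1-z)]$, and it equals $\frac12\min(1,1/x)$ almost everywhere. By (1),
$$\mathbb E\,b(\lambda W)=\lambda\int_0^\infty e^{-\lambda x}\,\mathbb Ek(x/W)\,dx=\tfrac12-\tfrac12E_2(\lambda).\qquad\square$$

**Remark 3.1** The remainder in (4) is of the same type as that of Grassberger's estimator [7], but here it results from the widths alone. It is essential to count empty bins. If only occupied bins were counted, $g$ would be replaced by $b(\lambda)-(1-e^{-\lambda})/2$, which is positive for every $\lambda$ by (1).

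## 4. UPPER BOUNDS FOR RISK OF THE ENTROPY ESTIMATE

For every fixed partition, $\operatorname{Var}D_{KL}(\hat s_n,s_M)\le CD/n^2$ [13, Th. 1]. If all widths are at most $h$, then $|\log(s/s_M)|\le Ch^\alpha$ and $D_{KL}(s,s_M)\le Ch^{2\alpha}$. Conditioning on $M$ and using (2) and (3), we get
$$\mathbb E[\tilde H_n(M)-H(s)+\nu_n(\log s)]^2\le C\Big(h^{4\alpha}+\frac{\mathbb E[G(s)^2]}{n^2}+\frac{h^{2\alpha}}n+\frac{\mathbb ED}{n^2}\Big).\tag5$$
The same bound holds for $\hat H_n$ with $G+D/2$ in place of $G$. Moreover, $\mathbb E[\nu_n(\log s)^2]\le C/n$.

For a regular partition, $|G+D/2|\le D$ and $|G|\le CD^2/n$. The choices $D=\lceil n^{1/(1+2\alpha)}\rceil$ and $D=\lceil n^{1/(1+\alpha)}\rceil$ give the upper bounds in the first two rows of the table. We turn to irregular partitions.

**Proposition 4.1.** *Let $h=T/n$ and let $W_1,W_2,\dots$ be independent copies of $W$. Let the cut-points of $M$ be those points $X_j=h(W_1+\dots+W_j)$ that lie in $(0,1)$. Then*
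$$\tilde{\mathcal R}_n(M)\le C\big[(\log n/n)^{2\alpha}+n^{-1/2}\big],$$
*and $\tilde H_n(M)$ is efficient if $\alpha>1/4$. The partition does not depend on $\alpha$ or $L$.*

*Proof.* Put $X_0=0$, so that $D=\min\{j:X_j\ge1\}$. Since $\mathbb P(W\ge1/2)\ge1/64$, comparison with a negative binomial variable gives $\mathbb E[D^2]\le Ch^{-2}$. Extend $s$ by $s(x)=s(1)$ for $x>1$, and define
$$Z_j=\int_0^1g\big(TW_j\,s(X_{j-1}+vhW_j)\big)\,dv .$$
By (G2), the second derivative of $\sigma\mapsto g(\lambda\sigma)$ is bounded on $[\rho,R]$, uniformly in $\lambda$. We expand around the mean of $s$ on each complete bin, where the linear term integrates to zero. Bounding the last bin by (G1), we obtain
$$\Big|G(s)-\sum_{j\le D}Z_j\Big|\le C(Dh^{2\alpha}+1).\tag6$$

Let $\Phi(y)=\mathbb E\int_0^1g(TWs(y+vhW))\,dv$. In an integral over $y\in[x,1]$, removing the shift $vhW$ changes the value by at most $3h$. By (4), uniformly in $x\in[0,1]$,
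$$\int_x^1\Phi(y)\,dy=-\frac12\int_x^1E_2(Ts(y))\,dy+O(h)=O(h).$$

Let $U$ be the renewal measure of $W$, including its atom at zero. We use Stone's decomposition [14], [15, Chs. VI–VII]: if the step law is bounded and has a nonzero absolutely continuous part, then $U(dy)-dy/\mathbb EW$ has finite total variation on $[0,\infty)$. Consequently, given $X_j=x<1$, the conditional mean of $\sum_{j<i\le D}Z_i$ is
$$\Xi(x)=\int_{[0,(1-x)/h)}\Phi(x+hy)\,U(dy)=\frac2h\int_x^1\Phi(y)\,dy+O(1)=O(1).$$
Set $\Xi(x)=0$ for $x\ge1$. Then
$$\mathbb E\Big(\sum_{j\le D}Z_j\Big)^2=\mathbb E\sum_{j\le D}\big[Z_j^2+2Z_j\Xi(X_j)\big]\le C\,\mathbb ED\le C/h .$$
Together with (6), this bounds the right side of (5) by $C[h^{4\alpha}+h^{2\alpha}/n+1/(nT)]$. Both claims follow. □

For the deterministic construction, we replace the law of $W$ by a short list of widths. We use the following theorem of Kane [16, Th. 4]. Consider a probability measure on a path-connected space, and an $m$-dimensional space, $m\ge1$, of bounded continuous functions with mean zero. Suppose that each of them satisfies $\sup|f|\le\kappa\sup f$. Then, for every integer $K>(m-1)(\kappa+1)$, there are $K$ points, not necessarily distinct, over which each of these functions sums to zero.

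**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. Let the law of $Y\in[0,1]$ dominate $dy/64$, and let $d\ge1$ and $K\ge C_1d^7$ be integers. Then there are $y_1,\dots,y_K\in[0,1]$ such that $\sum_if(y_i)=K\,\mathbb Ef(Y)$ for every $f$ in the span of $1,y,\dots,y^d,y\log y$.*

*Proof.* For such an $f$, the function $q=yf'-f$ is a polynomial of degree at most $d$. Markov's inequality $\|q'\|_\infty\le2d^2\|q\|_\infty$ shows that $|q|\ge\|q\|_\infty/2$ on an interval of length $1/(4d^2)$. Integrating by parts,
$$cd^{-4}\|q\|_\infty^2\le\int_0^1(1-y)q^2=-\int_0^1f\,\big\{[y(1-y)q]'+(1-y)q\big\}\le Cd^2\|q\|_\infty\|f\|_1 .$$
Since $(f/y)'=q/y^2$, we have $|f(y)-yf(1)|\le\|q\|_\infty$. Hence $|f(1)|\le2\|f\|_1+2\|q\|_\infty$, and $\|f\|_\infty\le Cd^6\|f\|_1$.

If $\mathbb Ef(Y)=0$, then $\max f\ge\frac12\mathbb E|f(Y)|\ge\|f\|_1/128$. Kane's theorem therefore applies with $m=d+1$ and $\kappa=Cd^6$. □

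The next lemma provides a cluster of narrow bins that cancels the residual of many wide bins, at all levels of the density simultaneously.

**Lemma 4.2.** *Let $2T\le\lambda\le n$, and let $r$ be an integer with $1\le r\le\lambda/T$. There are $K\le CT^7$ numbers $w_i\in(0,T]$ such that*
$$\Big|r\,g(\sigma\lambda)+\sum_{i=1}^Kg(\sigma w_i)\Big|\le\frac Cn\qquad\text{for all }\sigma\in[\rho,R].$$

*Proof.* On $[0,T]$, let $\varphi(x)=(r/\lambda)k'(x/\lambda)$ and $p=2\varphi+x\varphi'$. The $\gamma_j$ are positive and $x/\lambda\le1/2$, so both functions take values in $[0,C/T]$. The identity $zE_2'(z)=E_2(z)-e^{-z}$ gives
$$\frac d{dx}\big[x\varphi(x)E_2(\sigma x)\big]=p(x)E_2(\sigma x)-\varphi(x)e^{-\sigma x}.$$
Using (1) and $e^{-\rho T}=n^{-2}$, we conclude that
$$r\,g(\sigma\lambda)=\int_0^T\varphi(x)e^{-\sigma x}dx+O(1/n)=\int_0^Tp(x)E_2(\sigma x)\,dx+O(1/n).\tag7$$

Choose an integer $d\asymp T$ with $e^{8RT}2^{-d}\le n^{-2}$, and put $K=\lceil C_1d^7\rceil$. Let $\Theta$ be independent of $W$, with density $2p/K$ on $(0,T)$ and its remaining mass at $T$. That mass is at least $1/2$, so the law of $Y=\Theta W/T$ dominates $dy/64$. By (4) and (7),
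$$r\,g(\sigma\lambda)+K\,\mathbb E\,g(\sigma TY)=O(1/n).\tag8$$

Now $g(z)=f_0(z)-z\log z-1/2$, where $f_0(z)=e^{-z}\sum_{m\ge1}(m\log m)z^m/m!$ is entire and $|f_0(z)|\le e^{4|z|}$. Apply Cauchy's estimates to $f_0(\sigma Ty)$ on $|y|=2$. They show that on $[0,1]$, the function $g(\sigma Ty)$ is uniformly within $e^{8RT}2^{-d}\le n^{-2}$ of the space in Lemma 4.1. With the points of that lemma and $w_i=Ty_i$, the sum $\sum_ig(\sigma w_i)$ differs from the second term of (8) by at most $2K/n^2$. Since $g$ is continuous at zero, any $w_i=0$ can be replaced by a sufficiently small positive number. □

**Proposition 4.2.** *There is a deterministic partition $M$ with*
$$\tilde{\mathcal R}_n(M)\le C\big[n^{-\beta}(\log n)^{15}+n^{-1/2}\big].$$
*For this partition, $\tilde H_n(M)$ is efficient if $\alpha>\alpha_*$.*

*Proof.* Apply Lemma 4.2 with $\lambda=n^{\theta(1+\alpha)/2}$ and $r=\lceil n^{\theta(1-\alpha)/2}\rceil$. Then
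$$r\lambda\asymp n^\theta,\qquad r/\lambda\asymp n^{-\alpha\theta},\qquad(\lambda/n)^{2\alpha}=n^{-\beta}.$$
Form a block from $K$ adjacent bins of widths $w_i/n$, followed by $r$ bins of width $\lambda/n$. Its length is of order $n^{\theta-1}$. Repeat the block along $[0,1]$, truncating the last copy.

In a complete block, let $\sigma$ be the value of $s$ at the left end, and replace every $\bar s_I$ by $\sigma$. The first $K$ bins lie within $KT/n$ of that end. By (G2), the contribution of the block to $G(s)$ changes by at most
$$CK(KT/n)^\alpha+C(r/\lambda)\,n^{(\theta-1)\alpha}\le CT^{15}n^{-\alpha}.$$
After the replacement, the contribution is $O(1/n)$ by Lemma 4.2. There are $O(n^{1-\theta})$ blocks, and the truncated one contributes $O(K+r/\lambda)$. Hence
$$|G(s)|/n\le CT^{15}n^{-\beta}+CT^7/n .$$
Finally, $D\le C(K+r)n^{1-\theta}=o(n)$. Both claims follow from (5) with $h=\lambda/n$. □

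## 5. LOWER BOUNDS FOR RISK OF THE ENTROPY ESTIMATE

In this section, $\varepsilon$ denotes the risk under consideration. Write $\|\phi\|_\alpha$ for the sum of the supremum norm and the Hölder constant of $\phi$. If $\int\phi=0$ and $\|\phi\|_\alpha$ is smaller than a suitable constant, then $1+\phi\in\mathcal S$.

Every estimator has $\varepsilon\ge cn^{-1/2}$. This follows from Le Cam's two-point argument for the densities $1+t\cos2\pi x$, with $t$ equal to a small constant $t_0$ or to $t_0-n^{-1/2}$. We therefore absorb terms of order $1/n$ into $\varepsilon$. In particular, for the corrected estimator, (3) gives
$$\mathbb E[F(s)^2]\le C\varepsilon^2\qquad\text{for all }s\in\mathcal S.\tag9$$

**Lemma 5.1.** *Let $D'=\sum_I\min(1,\lambda_I)\le D$. There is $c_1>0$ such that, if $\mathbb P(D'\le\omega)\ge1/2$ for an integer $1\le\omega\le c_1n$, then both $\hat{\mathcal R}_n(M)$ and $\tilde{\mathcal R}_n(M)$ are at least $c\,\omega^{-2\alpha}$.*

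*Proof.* Let $f(x)=\cos2\pi\omega x$ and $s_\pm=1\pm\delta f\in\mathcal S$, where $\delta=c\,\omega^{-\alpha}$. If $c_1\le1/\pi$, then $|\int_If|\le\min(1,\lambda_I)/(\pi\omega)$. On the event $D'\le\omega$, it follows that
$$\|f-f_M\|_2^2\ge\frac12-\sum_I\Big|\int_If\Big|\ge\frac12-\frac1\pi .$$
By (G2), $|G(s_+)+G(s_-)-2G(1)|\le C\delta^2D'$. So on the same event, for $c_1$ small enough,
$$F(s_+)+F(s_-)-2F(1)\ge c\delta^2 .$$
By (3), the left side is within $O(1/n)$ of the same combination of conditional biases. Miller's correction cancels in this combination. For either estimator, its $L^2$ norm is at most $4\varepsilon$. □

**Proposition 5.1.** *Every partition, random or not, satisfies $\hat{\mathcal R}_n(M)\ge cn^{-2\alpha/(1+2\alpha)}$. If all its widths are at least $1/n$, it also satisfies $\tilde{\mathcal R}_n(M)\ge cn^{-2\alpha/(1+\alpha)}$.*

*Proof.* At $s=1$, the bias of $\hat H_n$ is $-n^{-1}\mathbb E\sum_Ib(\lambda_I)+O(1/n)$. By (G3), $\mathbb ED'\le Cn\varepsilon$. Take $\omega=\lceil2Cn\varepsilon\rceil$. If $\omega>c_1n$, then $\varepsilon\ge c$. Otherwise Lemma 5.1 gives $\varepsilon\ge c(n\varepsilon)^{-2\alpha}$, which is the first claim.

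If all $\lambda_I\ge1$, then (G3) and the Cauchy–Schwarz inequality give $G(1)\ge c\sum_I1/\lambda_I\ge cD^2/n$. By (9), $\mathbb E[D^2]\le Cn^2\varepsilon$. The same argument with $\omega\asymp n\sqrt\varepsilon$ gives $\varepsilon^{1+\alpha}\ge cn^{-2\alpha}$. □

For unrestricted widths, we show that cancellation cannot work with more than a constant times $n/\log n$ bins. The proof continues the bias analytically to a density outside $\mathcal S$ for which most bins are empty. Complex-analytic interpolation has been used for other statistical lower bounds, for example in [17].

**Lemma 5.2.** *If $\tilde{\mathcal R}_n(M)\le n^{-\alpha}$, then $\mathbb P(D\le Cn/\log n)\ge1/2$.*

*Proof.* Divide $[0,1]$ into $J=\lceil(\log n)^2\rceil$ equal cells. Add to the uniform density one period of a sine wave of height $cJ^{-\alpha}$, supported on a given cell. This lowers the entropy by at least $cJ^{-1-2\alpha}$. If the interior of the cell lies in one bin, the bin probabilities do not change. That event therefore has probability at most $C\varepsilon^2J^{2+4\alpha}$. By a union bound, all widths are at most $2/J$ with probability at least $3/4$.

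For $1\le i\le8$, fix a Lipschitz function $\psi_i\ge-1$ with integral zero that equals $-1$ outside the $i$th eighth of $[0,1]$. Choose $t_0\in(0,1/4)$ so that $1+t\psi_i\in\mathcal S$ for $0\le t\le2t_0$. Put $F_i(t)=F(1+t\psi_i)$. By (9), with probability at least $3/4$,
$$\sum_{i=1}^8\int_{t_0}^{2t_0}|F_i(t)|\,dt\le C\varepsilon .\tag{10}$$
Fix a realization of $M$ with both properties, and let $\zeta=D/n$. We may assume that $\zeta\ge1/\log n$.

On the disc $\Delta=\{|t-1/2|<1/2\}$, the real part of $1+t\psi_i$ is positive. Writing $D_{KL}(s,s_M)=\int(s\log s-s_M\log s_M)$, we see that $F_i$ extends analytically to $\Delta$. The function $z\log z$ is Hölder continuous of order $1/2$ on bounded subsets of the right half-plane. With (G1), this gives
$$|F_i|\le CJ^{-1/2}+\tfrac32\zeta\le C_2\zeta\qquad\text{on }\Delta .$$
By Cauchy's estimate, $|F_i'|\le C\zeta$ on $[t_0,2t_0]$. Then (10) implies $F_i^2\le C\zeta\varepsilon$ on this segment, and so $|F_i|\le C_2\zeta n^{-\alpha/3}$ there.

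The two-constants theorem [18, Sec. 4.3] now gives $|F_i(t)|\le C_2\zeta n^{-\alpha\varpi(t)/3}$, where $\varpi$ is the harmonic measure of the segment in $\Delta\setminus[t_0,2t_0]$. By positivity and Hopf's boundary lemma, $\varpi(1-\eta)\ge c\eta$ for $0<\eta\le1/2$. Thus
$$|F_i(1-\eta)|\le C_2\zeta\,n^{-c\eta}.\tag{11}$$

Choose $i$ so that the interior of the $i$th eighth meets at most $D/8+1$ bins. At most $D/8$ bins have $\lambda_I>8/\zeta$. Take $\eta=\min(1/2,c_0\zeta/8)$ and $s=1+(1-\eta)\psi_i$. Every bin outside these two groups has $\lambda_I\bar s_I=\eta\lambda_I\le c_0$. By (G1),
$$G(s)\le-\tfrac14\big(\tfrac34D-1\big)+\tfrac12\big(\tfrac14D+1\big)\le-D/32 .$$
Since $D_{KL}(s,s_M)\ge0$, we get $F_i(1-\eta)\ge\zeta/32$. Comparison with (11) gives $\eta\le C/\log n$, and hence $\zeta\le C/\log n$. □

**Proposition 5.2.** *Every partition, random or not, satisfies $\tilde{\mathcal R}_n(M)\ge c(\log n/n)^{2\alpha}$. Every regular partition satisfies $\tilde{\mathcal R}_n(M)\ge cn^{-2\alpha/(1+\alpha)}$.*

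*Proof.* Both claims are clear if $\varepsilon>n^{-\alpha}$. Otherwise Lemma 5.2 applies, and the first claim follows from Lemma 5.1. A regular partition then has $D\le n$, so the second follows from Proposition 5.1. □

Deterministic partitions face a further obstacle. If narrow bins are numerous, the density can be perturbed on them. If they are scarce, it can be perturbed between them.

**Proposition 5.3.** *Every deterministic partition satisfies $\tilde{\mathcal R}_n(M)\ge cn^{-\beta}$.*

*Proof.* We may assume that $\varepsilon\le n^{-\beta}$.

*Step 1: long bins.* On every bin $I$, add to the uniform density one period of a sine wave of height $c|I|^\alpha$. The perturbation vanishes at the cut-points, so the resulting density belongs to $\mathcal S$ for small $c$. The bin probabilities are unchanged, while the entropy falls by at least $c\sum_I|I|^{1+2\alpha}$. Hence
$$\sum_I|I|^{1+2\alpha}\le C\varepsilon .$$
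In particular, all bins are shorter than $1/10$. For a suitable $h\asymp\varepsilon^{1/(2\alpha)}$, the bins longer than $h$ have total length at most $1/10$. Also $D_{KL}(s,s_M)\le C\varepsilon$ on $\mathcal S$, so (9) gives
$$|G(s)|\le Cn\varepsilon\qquad\text{for all }s\in\mathcal S.\tag{12}$$

*Step 2: a mixed difference.* Let $V\subset[0,0.6]$ be the union of the bins that meet $[0,1/2]$. Fix a Lipschitz function $\psi$ with integral zero that equals $1$ on $[0,0.6]$ and $0$ on $[0.8,1]$. Fix a Lipschitz function $\chi$ with integral one, supported in $[0.9,1]$. For $\phi$ vanishing outside $V$, put $\phi_0=\phi-\chi\int\phi$.

There is a constant $a\in(0,1/2)$ such that $1+t\psi+\phi_0\in\mathcal S$ whenever $0\le t\le a$ and $\|\phi\|_\alpha\le a$. Consider
$$G(1+t\psi+\phi_0)-G(1+t\psi)-G(1+\phi_0)+G(1).$$
Bins outside $V$ contribute nothing, because either $\psi$ or $\phi_0$ vanishes on each of them. By (12),
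$$\Big|\sum_{I\subset V}\Gamma_t(\lambda_I,\bar\phi_I)\Big|\le Cn\varepsilon,\qquad\Gamma_t(\lambda,y)=\lambda^2\int_0^t\!\!\int_0^yg''\big(\lambda(1+u+v)\big)\,dv\,du.\tag{13}$$

*Step 3: narrow bins are scarce.* By (G2), for $|y|\le a$,
$$\Gamma_t(\lambda,y)=y\,e_t(\lambda)+O(y^2/\lambda),\qquad e_t(\lambda)=\lambda\big[g'(\lambda(1+t))-g'(\lambda)\big].$$
The function $\lambda\int_0^a|e_t(\lambda)|\,dt$ is continuous. It is positive because $g'$ is analytic and not constant, and it has a positive limit at infinity by (G2). It is therefore at least $c$ on $[c_0,\infty)$.

Let $A_V$ be the sum of $1/\lambda_I$ over the bins $I\subset V$ with $\lambda_I\ge c_0$. For some $t\in[0,a]$, the sum of $|e_t(\lambda_I)|$ over these bins is at least $cA_V$. On each of them, let $\phi$ be the symmetric triangular function that vanishes at the endpoints and has mean $\delta\operatorname{sgn}e_t(\lambda_I)$. Set $\phi=0$ elsewhere. If $\delta$ is a small multiple of $n^{-\alpha}$, then $\|\phi\|_\alpha\le a$, and (13) gives
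$$(c\delta-C\delta^2)A_V\le Cn\varepsilon .$$
The reflected argument covers the bins that meet $[1/2,1]$. Thus
$$A:=\sum_{I:\lambda_I\ge c_0}1/\lambda_I\le Cn^{1+\alpha}\varepsilon .$$

By (G1) and (G2), the number of bins with $\lambda_I<c_0$ is at most $4|G(1)|+CA$. Using (G2), choose a constant $\lambda_0$ such that $g''(\lambda)\ge\lambda^{-3}/12$ for $\lambda\ge\lambda_0$. Call a bin *narrow* if $\lambda_I<\lambda_0$. The number $m$ of narrow bins satisfies
$$m+1\le1+4|G(1)|+(C+\lambda_0)A\le Cn^{1+\alpha}\varepsilon .\tag{14}$$
Their total length is at most $m\lambda_0/n\le Cn^{-\theta}\le1/10$.

*Step 4: perturbation between the narrow bins.* Let $Q$ be the union of the narrow bins and $[0,1]\setminus V$. Take $\phi(x)=\frac a2\operatorname{dist}(x,Q)^\alpha$ and $t=a$ in (13). Narrow bins contribute zero. Every other bin in $V$ contributes
$$\Gamma_a(\lambda_I,\bar\phi_I)\ge c\,\frac{\bar\phi_I}{\lambda_I}=\frac c{n|I|^2}\int_I\phi\ \ge0 .$$
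Remove from $[0,1/2]$ the narrow bins, the bins longer than $h$, and the points outside $Q$ that lie within $1/[20(m+1)]$ of $Q$. Each of these sets has measure at most $1/10$. What remains has measure at least $1/5$, and $\phi\ge c(m+1)^{-\alpha}$ on it. By (13) and (14),
$$n\varepsilon\ge\frac c{nh^2}(m+1)^{-\alpha}\ge c\,n^{-1}\varepsilon^{-1/\alpha}\big(n^{1+\alpha}\varepsilon\big)^{-\alpha}.$$
This says that $\varepsilon^{(1+\alpha+\alpha^2)/\alpha}\ge cn^{-(2+\alpha+\alpha^2)}$, that is, $\varepsilon\ge cn^{-\beta}$. □

**Remark 5.1** All entries of the table in Section 1 are now proved. In particular, for $1/4<\alpha<\alpha_*$, the random partition of Proposition 4.1 makes $\tilde H_n$ efficient, although no sequence of deterministic partitions gives it worst-case risk $O(n^{-1/2})$.

## 6. NUMERICAL EXAMPLES

We compare the error of Miller's correction per bin for Poisson counts with average $\bar\lambda$. It is $g(\bar\lambda)$ for equal widths. For widths proportional to $W$, its mean is $-E_2(2\bar\lambda)/2$ by (4). The values below are rounded evaluations of these two formulas.

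| $\bar\lambda$ | Equal widths | Widths proportional to $W$ |
|---|---|---|
| 2 | $7.0\cdot10^{-2}$ | $-1.6\cdot10^{-3}$ |
| 5 | $2.3\cdot10^{-2}$ | $-1.9\cdot10^{-6}$ |
| 10 | $9.4\cdot10^{-3}$ | $-4.7\cdot10^{-11}$ |

As for the risk, take $\alpha=1/4$. Up to logarithmic factors, the four rates in Section 1 are then $n^{-1/3}$, $n^{-2/5}$, $n^{-37/84}$ and $n^{-1/2}$.

## 7. CONCLUSION

We have determined the best rates of the histogram-based entropy estimator over data-independent partitions of $[0,1]$, for Hölder densities of order at most one that are bounded away from zero. With Miller's correction, irregular bins improve the rate when $\alpha<1/3$, but only if some of them are narrower than $1/n$. The deterministic construction is of asymptotic interest only, and its logarithmic factor leaves the boundary case $\alpha=\alpha_*$ undecided. Data-dependent partitions and higher dimensions are not covered by our results.
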